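# Learning the Gambler's Fallacy from Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of the gambler's fallacy usually assume the bias. This paper gives conditions under which it is learned. Agents observe searches that consist of success-or-failure draws and end no later than the first success. They do not know whether failures make success more or less likely, and they allow the underlying odds to vary across searches in any way. Their theories have proportional-hazards form, with memory that fades at a geometric rate or a mixture of such rates. I show that a stronger fallacy can reproduce any distribution of these data that a weaker fallacy, independence, or a hot-hand theory can. Suppose the prior has full support, a positive fraction of agents never give up early, and no theory matches the true success rates exactly. Then a Bayesian society almost surely converges to the strongest fallacy it considers possible. With an unbounded horizon, this happens for independent draws whose success probability is constant apart from an arbitrarily small change, of either sign, in one period after the first. Given long enough uncensored sequences of the same draws, the society learns approximate independence.

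## 1 Introduction

A roulette player who has lost five times often feels that a win is due. She has had a lifetime of experience with chance events, so it is puzzling that experience has not corrected her, and that it has left so many people with the same error.

Much of that experience comes from trying something until it works. He (2022) points out that such data contain runs of bad draws but no runs of good ones. He shows that agents who dogmatically expect reversals become pessimistic and stop too early. He leaves open where the fallacy comes from and why it lasts. In his model the evidence works against it: agents settle on the feasible degree of reversal nearest to the truth.

This paper shows that censoring by stopping can itself produce the fallacy. Consider managers who interview candidates until one is acceptable, and who pass on how long each search took. They think vacancies may differ in difficulty. They are also unsure whether, for a vacancy of given difficulty, a run of bad candidates makes a good one more likely, less likely, or neither.

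These two uncertainties are not symmetric. A belief in reversals makes the predicted success rate rise during a search. A belief that vacancies differ makes it fall, because long searches tend to be the hard ones. A manager who expects reversals can therefore explain a flat success rate by positing differences among vacancies. A manager who expects streaks cannot. Moreover, the first manager can adjust these imagined differences to follow small irregularities in the data. A manager who believes in independence explains a flat rate with no differences at all, and has less room to adjust.

I make this argument exact for proportional-hazards theories with the fading memory of Rabin and Vayanos (2010), when the distribution of difficulty is unrestricted. There are three main findings.

1. **The data favor ever stronger fallacies.** A stronger fallacy can imitate any weaker theory exactly, at every horizon. For any finite list of successful searches that contains a failed draw, the maximized likelihood strictly increases with the strength of the fallacy.

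2. **Bayesians converge to the strongest one.** This holds for every full-support prior, provided some fraction of agents search to the end and no theory fits the true success rates perfectly. With an unbounded horizon, the last condition holds on an open dense set of environments. The prior may put almost all its weight on independence.

3. **The shape of the fallacy is pinned down.** Among all linear memory kernels with a finite first moment, mixtures of geometrically fading reversals are exactly those that can imitate every i.i.d. environment at every positive strength and horizon.

The fallacy here is a belief about draws *conditional on the odds*, as it is in He (2022) and Rabin and Vayanos (2010). Near an i.i.d. environment it hardly disturbs forecasts within a search, because a second error offsets it. It appears in full if the agent applies her theory to a game whose odds she knows.

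Section 2 sets out the model. Section 3 compares the fit of different theories, and Section 4 studies Bayesian learning. Section 5 discusses related work and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The Environment

A search consists of at most $L\in\{2,3,\dots,\infty\}$ draws, each a success or a failure. Let $T$ be the time of the first success, and write
$$p_k=\mathbb P[T=k\mid T\ge k]\in(0,1),\qquad S^\bullet(n)=\prod_{k\le n}(1-p_k).$$
If $L=\infty$, assume $\mathbb E[T]<\infty$. The leading case is independent draws with success probabilities $p_k$, but any dependence is allowed unless stated otherwise.

Agents $t=1,2,\dots$ face i.i.d. copies of this environment. An agent stops at her first success and may give up sooner. Her strategy is therefore a deadline $N_t\in\{0,\dots,L\}$. Her history is either $W_k$, a first success on draw $k$, or $Q_n$, stopping after $n$ failures. These histories have lengths $k$ and $n$. If deadlines have distribution $\pi$, histories have distribution
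$$m^\pi(W_k)=\pi(N\ge k)\,S^\bullet(k-1)\,p_k,\qquad m^\pi(Q_n)=\pi(N=n)\,S^\bullet(n).$$

### 2.2 Theories of Luck

Agents think each search has an unobserved *difficulty* $y\in[0,1]$, drawn independently across searches from an unknown distribution $G$. Given $y$ and the earlier draws of that search, draw $k$ fails with probability $y^{\lambda}$, where
$$\lambda=1+\gamma\sum_{j=1}^{k-1}a_j z_{k-j}. \tag{1}$$
Here $z_i=1$ if draw $i$ failed and $z_i=-b$ if it succeeded, for a fixed $b\ge0$.

The *strength* $\gamma$ is positive under the gambler's fallacy, zero under independence, and negative under a hot-hand theory. The *memory kernel* $a=(a_j)_{j\ge1}$ is a mixture of geometric sequences:
$$a_j=\int_{[0,1)}\delta^{j-1}\,\nu(d\delta)\ \text{ for a finite measure }\nu\ge0,\qquad \sum_j j a_j<\infty. \tag{2}$$
The main example is $a_j=\delta^{j-1}$ with $0<\delta<1$. Write $A_k=\sum_{j\le k}a_j$ and $A=\sum_j a_j$.

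A *theory* is a triple $\psi=(\gamma,a,G)$. The feasible theories form the set
$$\Psi=\Gamma\times\mathcal A\times\Delta[0,1].$$
The set $\Gamma\subset\mathbb R$ is compact, with $\gamma_h:=\max\Gamma>0$. The set $\mathcal A\subset\ell^1$ is compact and consists of kernels satisfying (2) with $a_2>0$, so that memory lasts more than one period. I assume $1+\gamma A>0$ and $1-b\gamma A>0$ for all feasible theories, which keeps (1) positive. With the weak topology on $\Delta[0,1]$, the set $\Psi$ is compact.

After $k-1$ failures, (1) equals $\lambda_k=1+\gamma A_{k-1}$. Put $\Lambda_\gamma(n)=\sum_{k\le n}\lambda_k$. A theory gives $n$ initial failures the probability
$$S_\psi(n)=\int y^{\Lambda_\gamma(n)}\,G(dy),\qquad S_\psi(0)=1.$$
Its likelihoods are $P_\psi(Q_n)=S_\psi(n)$ and $P_\psi(W_k)=S_\psi(k-1)-S_\psi(k)$. Its predicted success rates are $p_k^\psi=P_\psi(W_k)/S_\psi(k-1)$. The theory *fits exactly* if $p^\psi_k=p_k$ for all $k\le L$.

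### 2.3 Fit

For a distribution $m$ of histories, define
$$\ell(\psi;m)=-\sum_h m(h)\log P_\psi(h),\qquad V(\gamma,a;m)=\min_G\ \ell(\gamma,a,G;m).$$
The minimum exists because $\ell$ is lower semicontinuous. When $m$ is an empirical distribution, minimizing $\ell$ is maximum likelihood. When $m=m^\pi$, the loss $\ell$ equals a finite constant plus the Kullback–Leibler divergence
$$\sum_{k\le L}\pi(N\ge k)\,S^\bullet(k-1)\,d(p_k\,\|\,p_k^\psi), \tag{3}$$
where $d$ is the divergence between Bernoulli distributions. Steady-state beliefs in the sense of Esponda and Pouzo (2016) are supported on minimizers of (3).

### 2.4 Discussion of the Assumptions

In Rabin and Vayanos (2010), an agent who believes the mean is $\theta$ forecasts $\theta-\gamma\sum_j a_j(x_{k-j}-\theta)$ after outcomes $x_1,\dots,x_{k-1}$. After a run of zeros this is $\theta\lambda_k$. With $y=e^{-\theta}$, my success probability $1-e^{-\theta\lambda_k}$ is the chance of at least one Poisson arrival at that rate. Section 3.4 considers other functional forms.

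Agents understand the censoring and compute likelihoods correctly. The set $\Gamma$ may be symmetric around zero. What their theories omit is a separate effect for each period, and it will be enough for such effects to be tiny.

Two restrictions matter throughout. Histories record only success and failure, with no covariates or graded outcomes. And $G$ is unrestricted.

## 3 Results on Fit

### 3.1 A Stronger Fallacy Can Imitate a Weaker Theory

**Proposition 1.** *Let $a$ satisfy (2), and let $\gamma<\gamma'$ with $\gamma'>0$ and $1+\gamma A>0$. For every $G$ there is a $G'$ such that*
$$\int y^{\Lambda_{\gamma'}(n)}\,G'(dy)=\int y^{\Lambda_\gamma(n)}\,G(dy)\qquad\text{for all }n\ge1.$$
*If $a_2>0$ and $G((0,1))>0$, then $G'$ can be chosen with $G'((0,y_0))>0$ for every $y_0>0$.*

The two theories give the same likelihood to every censored history. So if draws are truly i.i.d. within each search, then every strength of the fallacy, paired with a suitable $G'$, predicts the data exactly. No test on these data can tell it from the truth.

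The distribution $G'$ must solve infinitely many equations and still be nonnegative. The proof obtains it from the first passage time of a process that drifts up and jumps down. Each decay rate $\delta$ in the kernel contributes jumps of size $-\log\delta$. One stopping time then solves all the equations at once.

### 3.2 A Stronger Fallacy Fits Strictly Better

For a distribution $m$ of histories, let $R_k$ be the mass of histories of length at least $k$.

**Proposition 2.** *Let $m$ have finite mean length, with $m(W_k)>0$ for some $k\ge2$. Let $a\in\mathcal A$, and let $\gamma<\gamma'$ in $\Gamma$ with $\gamma'>0$. Then*
$$V(\gamma',a;m)\le V(\gamma,a;m).$$
*If equality holds, every theory $\psi=(\gamma,a,G)$ that attains $V(\gamma,a;m)$ satisfies $0<p_k^\psi<1$ and $m(W_k)=p^\psi_kR_k$ for all $k\le L$.*

The stronger fallacy thus wins unless the weaker theory already matches every success rate in the data. The direction of the mismatch does not matter.

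In a finite list of successful searches, the longest search ends at some $k$ with $m(W_k)=R_k>0$. Equality in Proposition 2 would then require $p^\psi_k=1$, which it also rules out. This gives the following.

**Corollary 1.** *Take any finite list of searches that all end in success, not all on the first draw. For each feasible kernel, the likelihood maximized over $G$ is strictly larger at any feasible $\gamma'>0$ than at any feasible $\gamma<\gamma'$. Every maximum-likelihood theory has $\gamma=\gamma_h$.*

The corollary makes no assumption about how the list was generated. It applies to a million searches with a fair coin. An agent who adopts whichever theory best explains her data, as in Schwartzstein and Sunderam (2021), adopts the strongest fallacy available.

### 3.3 Which Theories of Luck Escape Refutation

Assumption (2) cannot be dropped from Proposition 1.

**Proposition 3.** *Let $a$ be any real sequence with $\sum_j j|a_j|<\infty$. Say that $(\gamma,a)$ imitates $q\in(0,1)$ if some $G$ satisfies $\int y^{\Lambda_\gamma(n)}G(dy)=q^n$ for all $n\ge1$. The following are equivalent.*

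1. *The kernel $a$ satisfies (2).*
2. *For every $\gamma>0$, the pair $(\gamma,a)$ imitates every $q$.*
3. *For every $q$, there are arbitrarily small $\gamma>0$ such that $(\gamma,a)$ imitates $q$.*

No signs are imposed on $a$ here. Immunity to refutation in this sense forces both the direction of the fallacy and the way it fades.

### 3.4 Other Functional Forms

A local version of Proposition 2 holds without proportional hazards. Suppose that after $k-1$ failures, the next draw fails with probability $F(y,\gamma A_{k-1})\in[0,1]$. Assume that $F$ and $\partial_xF$ are continuous on $[0,1]\times(-x_0,x_0)$, that $F(y,0)=y$, and that $\partial_xF(y,0)<0$ for $0<y<1$.

This covers the logit. It also covers $F(y,x)=\Phi(\Phi^{-1}(y)-x)$, where a Gaussian draw must clear a fixed standard and failures raise its mean.

**Proposition 4.** *Let $L<\infty$, fix $\pi$ with $\pi(N=L)>0$, and suppose no theory with $\gamma=0$ fits exactly. There is a finite set $E\subset(0,1)$, depending only on $m^\pi$, with the following property. For every such $F$, and every kernel satisfying (2) with $\nu((0,1)\setminus E)>0$, the function $\gamma\mapsto V(\gamma,a;m^\pi)$ is strictly decreasing on a neighborhood of zero.*

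## 4 Convergence to the Strongest Fallacy

### 4.1 Bayesian Learning

Society starts with a prior $M_0$ on $\Psi$. Agent $t$ inherits $M_{t-1}$, searches, and passes on the Bayesian posterior $M_t$. Her deadline may depend on all earlier histories and on private shocks, which are independent of her own draws.

**Assumption 1.** The prior has full support on $\Psi$. For some $\xi>0$, almost surely
$$\liminf_{t\to\infty}\tfrac1t\,\#\{s\le t:N_s=L\}\ge\xi.$$

The second condition holds for optimizing agents who value success and whose i.i.d. search costs are zero with positive probability. Deadlines need not converge.

**Theorem 1.** *Under Assumption 1, the following hold almost surely for every $\eta>0$.*

1. *If no feasible theory fits exactly, then $M_t(\gamma\le\gamma_h-\eta)\to0$ exponentially fast.*
2. *If $p_k$ is constant in $k$, then $M_t(\gamma\le-\eta)\to0$ exponentially fast. In this case every feasible $(\gamma,a)$ with $\gamma\ge0$ fits exactly for some $G$.*

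In an exactly i.i.d. world, experience removes the hot hand and cannot refute the gambler's fallacy. In a world that society cannot describe perfectly, experience selects the largest feasible fallacy. The next result shows that the second situation is typical.

**Proposition 5.** *No feasible theory fits exactly in either of the following cases.*

1. *For some $k<L$, we have $p_{k+1}-p_k>\gamma_h\max_{a\in\mathcal A}a_k$. When $L=\infty$, this holds on an open dense subset, in the supremum norm, of the sequences bounded away from $0$ and $1$.*
2. *The sequence $(p_k)_{k\ge1}$ differs from the success rates of some theory with $\gamma=0$ in finitely many periods, including some $k\ge2$, and $L$ is infinite or sufficiently large.*

For geometric kernels with $\delta\le\bar\delta<1$, case 1 applies if the success rate rises by $\varepsilon$ after any period
$$k>1+\frac{\log(\gamma_h/\varepsilon)}{\log(1/\bar\delta)}.$$
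A small seasonal effect therefore needs a horizon only logarithmic in $1/\varepsilon$. Case 2 includes environments in which the true success rate falls in every period.

### 4.2 The Role of Censoring

Now suppose that every round reveals the first $n$ draws, whether or not a success occurs among them. Agents evaluate these sequences using (1).

**Proposition 6.** *Suppose $0\in\Gamma$ and the prior has full support. For every $p\in(0,1)$ and $\eta>0$, there are $n$ and $\bar\varepsilon>0$ with the following property. If draws are independent, $|p_k-p|\le\bar\varepsilon$ for $k\le n$, and every round reveals $n$ draws, then $M_t(|\gamma|\ge\eta)\to0$ almost surely.*

**Corollary 2.** *Let $L=\infty$ and $0\in\Gamma$, and let Assumption 1 hold. Fix $p\in(0,1)$, $k_0\ge2$ and $\eta>0$. Suppose draws are independent and succeed with probability $p$, except that draw $k_0$ succeeds with probability $p+\varepsilon$. There are $n$, $v>0$ and $\bar\varepsilon>0$ such that, whenever $0<|\varepsilon|<\bar\varepsilon$, almost surely:*

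1. *with censored histories, $M_t(\gamma>\gamma_h-\eta\text{ and }\operatorname{Var}_G(y)>v)\to1$;*
2. *with $n$ uncensored draws per round, $M_t(|\gamma|<\eta)\to1$.*

All searches are alike in this environment and all draws are independent. Censoring convinces society both that luck reverses and that searches differ. Neither error vanishes as $\varepsilon\to0$.

Bayesian learning does slow down as $\varepsilon\to0$. By (3), the fallacy's advantage in expected log-likelihood over the i.i.d. theory is $O(\varepsilon^2)$ per search. A maximum-likelihood learner faces no such delay, by Corollary 1.

## 5 Related Theoretical Literature

He (2022) is the source of the question and of the censoring mechanism. His agents observe Gaussian draws over two periods and learn a mean for each period. Mine observe binary draws over any horizon and learn how difficulty is distributed across searches. Theorem 1 is therefore not a claim about his Gaussian model, where the estimated reversal moves toward the truth.

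The idea that the fallacy breeds a belief in nonexistent variation is due to Rabin (2002). Rabin and Vayanos (2010) show that a false belief in a changing state can offset the fallacy in forecasts. These papers fix the fallacy. Here it competes with independence and the hot hand, and wins.

Other accounts of its origin rest on finite samples or limited memory (Hahn and Warren, 2009; Miller and Sanjurjo, 2018). Closest in aim is Dorst, who argues that Bayesians discard streaky hypotheses faster than reversing ones while approaching the truth. In Theorem 1, memory and data are unlimited and the limit is the largest feasible error. Noor and Payró (2026) give a subjective representation of the belief.

Fudenberg and Lanzani (2023) and Ba (2021) study which misspecified models persist. Frick, Iijima, and Ishii (2020) show that small misspecifications can have large effects in social learning. My passage from fit to posterior beliefs follows Berk (1966) and Esponda, Pouzo, and Yamamoto (2021).

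The confounding of duration dependence with heterogeneity is classical in econometrics (Lancaster, 1979; Heckman and Singer, 1984), and covariates can resolve it (Elbers and Ridder, 1982). The Weibull analogue of Proposition 1 is known: a Weibull law is a scale mixture of Weibull laws with any larger shape parameter (see Jewell, 1982). Baker and Melino (2000) report large biases in simulations when both components are flexible. The contributions here are the ordering for fading-memory theories of luck, its strictness and converse, and the resulting selection theorem.

Two tools are borrowed. The martingale behind Proposition 1 is the standard one for first passage of Lévy processes without upward jumps (Bertoin, 1996, Chapter VII). Abbring (2012) uses such passage times to model durations, whereas here they generate the imagined heterogeneity. The first-order condition in Proposition 2 is Lindsay's (1983).

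## 6 Concluding Remarks

In this model, more experience with stopping problems entrenches the gambler's fallacy. What corrects it is seeing draws continue after a success, which a searcher has no reason to do.

The theory says which way evidence pushes beliefs, but the upper bound $\gamma_h$ comes from the prior. Societies that see both censored and uncensored sequences may settle on an intermediate strength. I leave that question open, along with global versions of Proposition 4 and the case of graded outcomes.

## References

Abbring, J. (2012). Mixed hitting-time models. *Econometrica* 80.

Ba, C. (2021). Robust misspecified models and paradigm shifts. arXiv:2106.12727.

Baker, M., and A. Melino (2000). Duration dependence and nonparametric heterogeneity: A Monte Carlo study. *Journal of Econometrics* 96.

Berk, R. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37.

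Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Dorst, K. Bayesians commit the gambler's fallacy. Manuscript.

Elbers, C., and G. Ridder (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. *Review of Economic Studies* 49.

Esponda, I., and D. Pouzo (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory* 195.

Frick, M., R. Iijima, and Y. Ishii (2020). Misinterpreting others and the fragility of social learning. *Econometrica* 88.

Fudenberg, D., and G. Lanzani (2023). Which misspecifications persist? *Theoretical Economics* 18.

Hahn, U., and P. Warren (2009). Perceptions of randomness: Why three heads are better than four. *Psychological Review* 116.

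He, K. (2022). Mislearning from censored data: The gambler's fallacy and other correlational mistakes in optimal-stopping problems. *Theoretical Economics* 17, 1269–1312.

Heckman, J., and B. Singer (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* 52.

Jewell, N. (1982). Mixtures of exponential distributions. *Annals of Statistics* 10.

Lancaster, T. (1979). Econometric methods for the duration of unemployment. *Econometrica* 47.

Lindsay, B. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics* 11.

Miller, J., and A. Sanjurjo (2018). Surprised by the hot hand fallacy? A truth in the law of small numbers. *Econometrica* 86.

Noor, J., and F. Payró (2026). A subjective theory of belief in the gambler's fallacy. Working paper.

Rabin, M. (2002). Inference by believers in the law of small numbers. *Quarterly Journal of Economics* 117.

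Rabin, M., and D. Vayanos (2010). The gambler's and hot-hand fallacies: Theory and applications. *Review of Economic Studies* 77.

Schwartzstein, J., and A. Sunderam (2021). Using models to persuade. *American Economic Review* 111.

# Appendix

## A1 Proofs

Write $K(n)=\sum_{k=0}^{n-1}A_k$, so that $\Lambda_\gamma(n)=n+\gamma K(n)$. Under (2), summing geometric series gives
$$K(n)=An-J(n),\qquad J(n):=\int\frac{1-\delta^n}{(1-\delta)^2}\,\nu(d\delta). \tag{4}$$
Hence $\Lambda_\gamma(n)=(1+\gamma A)n-\gamma J(n)$. The point mass at $y$ is denoted $\mathbf 1_y$.

### A1.1 Proof of Proposition 1

Let $(Z_u)_{u\ge0}$ be a compound Poisson process, started at zero, in which jumps of size $-\log\delta\in(0,\infty]$ arrive with intensity $(1-\delta)^{-2}\nu(d\delta)$. The total intensity is $\sum_j ja_j<\infty$. For each $n\ge1$ we have $\mathbb E[e^{-nZ_u}]=e^{-uJ(n)}$, so
$$X_u=\exp\big(uJ(n)-nZ_u\big)$$
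is a martingale with mean one.

Fix $y=e^{-\theta}\in(0,1)$ and define
$$c=A+\frac1{\gamma'},\qquad x=\theta\Big(1-\frac\gamma{\gamma'}\Big)>0,\qquad U=\inf\{u:cu-Z_u\ge x\}.$$
The time $U$ does not depend on $n$. The process $cu-Z_u$ has no upward jumps. So $Z_u\ge cu-x$ for $u\le U$, with equality at $U$ when $U<\infty$. Since $cn-J(n)=\Lambda_{\gamma'}(n)/\gamma'>0$,
$$X_u\le\exp\big(nx-u\Lambda_{\gamma'}(n)/\gamma'\big)\qquad\text{for }u\le U.$$
The stopped martingale is therefore bounded, and it tends to zero on $\{U=\infty\}$. Optional stopping gives $\mathbb E[X_U;\,U<\infty]=1$.

On $\{U<\infty\}$, let $\theta'=(\gamma\theta+U)/\gamma'$. From $cU=x+Z_U$ we get
$$(1+\gamma'A)\theta'=(1+\gamma A)\theta+Z_U>0. \tag{5}$$
Combining (4) and (5),
$$\theta'\Lambda_{\gamma'}(n)=\theta\Lambda_\gamma(n)+nZ_U-UJ(n).$$
Set $y'=e^{-\theta'}$ on $\{U<\infty\}$ and $y'=0$ otherwise. Then
$$\mathbb E\big[(y')^{\Lambda_{\gamma'}(n)}\big]=y^{\Lambda_\gamma(n)}\,\mathbb E[X_U;\,U<\infty]=y^{\Lambda_\gamma(n)}.$$
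For $y\in\{0,1\}$, set $y'=y$. Draw $y$ from $G$, independently of $Z$, and let $G'$ be the law of $y'$. This proves the first claim.

If $a_2>0$, then $\nu((0,1))>0$. So jumps with sizes in some interval $[z_1,z_2]\subset(0,\infty)$ have positive intensity. Fix $y\in(0,1)$ and an integer $i$. With positive probability, exactly $i$ jumps occur before time $x/c$, all with sizes in $[z_1,z_2]$, and no further jump occurs up to time $(x+iz_2)/c$. On this event $U<\infty$ and $Z_U\ge iz_1$. By (5), $0<y'<y_0$ on this event once $i$ is large. Integrating over $y\in(0,1)$ proves the second claim. ∎

### A1.2 Proof of Proposition 2

The inequality follows from Proposition 1. Both sides are finite, since $m$ has finite mean length and $G=\mathbf 1_{1/2}$ is feasible.

Suppose equality holds, and let $\psi=(\gamma,a,G)$ attain $V(\gamma,a;m)$. A distribution supported on $\{0,1\}$ gives zero likelihood to $W_k$ for every $k\ge2$. So $G((0,1))>0$. It follows that $P_\psi(h)>0$ for every history and that $0<p_k^\psi<1$.

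Take $G'$ from Proposition 1. The theory $(\gamma',a,G')$ has the same likelihoods as $\psi$, so $G'$ is optimal at strength $\gamma'$. Write $\Lambda=\Lambda_{\gamma'}$, and let $P_y$ denote the likelihood under $(\gamma',a,\mathbf 1_y)$.

**Step 1: the first-order condition.** Define
$$D(y)=\sum_h m(h)\frac{P_y(h)}{P_\psi(h)}.$$
Optimality of $G'$ against $(1-s)G'+s\mathbf 1_y$ gives
$$\sum_h m(h)\,\frac1s\log\Big(1+s\Big(\frac{P_y(h)}{P_\psi(h)}-1\Big)\Big)\le0.$$
For $s\le1/2$, the factor multiplying $m(h)$ is at least $-2\log2$. It increases to $P_y(h)/P_\psi(h)-1$ as $s\downarrow0$. By monotone convergence, $D\le1$ on $[0,1]$. Also $\int D\,dG'=\sum_hm(h)=1$. Hence $D=1$ holds $G'$-almost everywhere.

**Step 2: expanding $D$.** Put $u_k=m(W_k)/P_\psi(W_k)$ and $v_n=m(Q_n)/S_\psi(n)$, with $u_{L+1}=0$ if $L<\infty$. Then
$$D(y)=\sum_{k\ge1}u_k\big(y^{\Lambda(k-1)}-y^{\Lambda(k)}\big)+\sum_{n\ge0}v_ny^{\Lambda(n)}.$$
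The increments of $\Lambda$ are at least one. So for $y\le1/2$, the $k$th difference is at least $y^{\Lambda(k-1)}/2$, and $D\le1$ implies $\sum_ku_ky^{\Lambda(k-1)}\le2$. We may therefore rearrange into a series that converges absolutely on $(0,1/2]$:
$$D(y)-1=\sum_{n\ge0}c_ny^{\Lambda(n)},\qquad c_0=u_1+v_0-1,\quad c_n=u_{n+1}-u_n+v_n\ \ (n\ge1).$$

Suppose some coefficient is nonzero, and let $c_n$ be the first. By dominated convergence, $(D(y)-1)/y^{\Lambda(n)}\to c_n$ as $y\downarrow0$. So $D\ne1$ throughout some interval $(0,y_0)$. But $G'((0,y_0))>0$, which contradicts Step 1. Hence every $c_n$ is zero.

**Step 3: vanishing coefficients imply a perfect fit.** I show by induction that $u_k=R_k/S_\psi(k-1)$ for $k\le L$. This is equivalent to $m(W_k)=p_k^\psi R_k$.

For $k=1$, the equation $c_0=0$ gives $u_1=1-m(Q_0)=R_1$. If the claim holds at $k<L$, then $c_k=0$ gives
$$u_{k+1}=u_k-v_k=\frac{R_k(1-p_k^\psi)-m(Q_k)}{S_\psi(k)}=\frac{R_k-m(W_k)-m(Q_k)}{S_\psi(k)}=\frac{R_{k+1}}{S_\psi(k)}.\qquad∎$$

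### A1.3 Proof of Proposition 3

Statement 1 implies statement 2 by Proposition 1, applied to the theory with strength zero and $G=\mathbf 1_q$. Statement 2 clearly implies statement 3.

Assume statement 3. Fix $q$, and let $G_\gamma$ be imitating distributions along a sequence $\gamma\downarrow0$. Note that $K(0)=K(1)=0$. For each $n\ge2$, uniformly in $y\in[0,1]$,
$$y^{\Lambda_\gamma(n)}=y^n+\gamma K(n)\,y^n\log y+O(\gamma^2).$$
In particular $\int y\,dG_\gamma=q$ and $\int y^2\,dG_\gamma\to q^2$, so $G_\gamma\to\mathbf 1_q$.

Fix integers $i,r\ge0$ and expand the nonnegative polynomial
$$f(y)=y^i(1-y)^r(q-y)^2=\sum_nf_ny^n.$$
Let $g(y)=\sum_nf_nK(n)y^n\log y$, which is continuous on $[0,1]$. Then
$$0=f(q)=\sum_nf_n\int y^{\Lambda_\gamma(n)}dG_\gamma=\int f\,dG_\gamma+\gamma\int g\,dG_\gamma+O(\gamma^2).$$
Since $f\ge0$, dividing by $\gamma$ and taking limits gives $g(q)\le0$. That is, $\sum_nf_nK(n)q^n\ge0$.

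As $q\uparrow1$, the coefficients $f_n$ tend to those of $y^i(1-y)^{r+2}$. With $\Delta$ denoting the forward difference, we obtain $(-\Delta)^{r+2}K(i)\ge0$. Because $\Delta^2K(i)=a_{i+1}$, this says
$$(-\Delta)^ra_{i+1}\ge0\qquad\text{for all }i,r\ge0.$$
Hausdorff's moment theorem states that a sequence with this property is the moment sequence of a finite nonnegative measure on $[0,1]$. Summability of $a$ excludes an atom at one. Hence (2) holds. ∎

### A1.4 Proof of Proposition 4

At $\gamma=0$, the theories depend on neither $F$ nor $a$. The attainable vectors $(P_\psi(W_k))_{k\le L}$ form a convex set, and the loss is strictly convex where it is finite. So all optimal $G$ have the same likelihoods. Each has $G((0,1))>0$, as before.

Define $D$ from these likelihoods as in A1.2, with $\Lambda(n)=n$. It is a polynomial, $D(y)=\sum_{n\le L}d_ny^n$. By Step 1 there, $D\le1$, and every optimal $G$ is supported on
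$$Y=\{y\in[0,1]:D(y)=1\}.$$
By Step 3, $D\equiv1$ would imply an exact fit. So $Y$ is finite. Let
$$E=\{y'/y:\ y,y'\in Y,\ y>0\}\cap(0,1).$$

For $0<y<1$, put $\kappa(y)=-\partial_xF(y,0)/y>0$. At $\gamma=0$, the derivative in $\gamma$ of the probability of $n$ initial failures given $y$ is $-\kappa(y)K(n)y^n$. For $y\in\{0,1\}$ this derivative is zero, because $F(y,\cdot)$ has an extremum at zero. Thus, at any optimal $G$,
$$\partial_\gamma\ell(0,a,G;m^\pi)=\int_{(0,1)}\kappa(y)\sum_nd_nK(n)y^n\,G(dy).$$
By (4),
$$\sum_nd_nK(n)y^n=AyD'(y)-\int\frac{D(y)-D(\delta y)}{(1-\delta)^2}\,\nu(d\delta).$$
For $y\in Y\cap(0,1)$, we have $D(y)=1$ and $D'(y)=0$. Also $D(\delta y)\le1$, strictly so for $\delta\in(0,1)\setminus E$. Hence $\partial_\gamma\ell<0$ at every optimal $G$.

There are finitely many histories. So $\ell$ is continuous in $(\gamma,G)$ as an extended-real function, and $\partial_\gamma\ell$ is continuous where $\ell$ is finite. By the maximum theorem, there is an open interval around zero on which $V$ is continuous and $\partial_\gamma\ell<0$ at every optimizer. From any point of this interval, a small increase in $\gamma$ strictly lowers $V$. The minimum of $V$ over a closed subinterval is therefore attained only at its right endpoint, so $V$ is strictly decreasing. ∎

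### A1.5 Proof of Theorem 1

**Lemma A.1.** *Suppose Assumption 1 holds. Let $C\subset\Psi$ be a closed set that contains no minimizer of $\ell(\cdot\,;m^\pi)$ over $\Psi$, for any $\pi$ with $\pi(N=L)\ge\xi$. Then almost surely $\limsup_t t^{-1}\log M_t(C)<0$.*

*Proof.* Let $m_t$ and $\pi_t$ be the empirical distributions of the first $t$ histories and deadlines. Let $\bar T_s=\min(T_s,L)$, which bounds the length of history $s$. Almost surely:

- $m_t(h)-m^{\pi_t}(h)\to0$ for every $h$, by the strong law for bounded martingale differences;
- $t^{-1}\sum_{s\le t}\bar T_s1\{\bar T_s>B\}\to\mathbb E[\bar T;\bar T>B]$ for every integer $B$;
- $\liminf_t\pi_t(N=L)\ge\xi$.

Fix such a path, and take a subsequence along which $t^{-1}\log M_t(C)$ tends to its limit superior. Let $\psi_t$ minimize $\ell(\cdot\,;m_t)$ over $C$. Give $\{0,\dots,L\}$ its compact order topology, and pass to a further subsequence with $\pi_t\to\pi$ weakly and $\psi_t\to\bar\psi\in C$.

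The set $\{L\}$ is closed, so $\pi(N=L)\ge\xi$. For finite $k$ and $n$, the sets $\{N\ge k\}$ and $\{N=n\}$ are both open and closed. So $m_t(h)\to m^\pi(h)$ for every $h$. Writing $|h|$ for length, the second bullet point strengthens this to
$$\sum_h(1+|h|)\,|m_t(h)-m^\pi(h)|\to0. \tag{6}$$

Let $\ell^*=\min_\Psi\ell(\cdot\,;m^\pi)<\infty$. By Fatou's lemma and the hypothesis on $C$, there is $\zeta>0$ with
$$\liminf_t\ell(\psi_t;m_t)\ge\ell(\bar\psi;m^\pi)>\ell^*+3\zeta.$$

Take a minimizer $(\gamma,a,G)$ and replace $G$ by $(1-s)G+s\mathbf 1_{1/2}$. Each likelihood is then at least $1-s$ times its former value. So for small $s>0$, the new theory has loss below $\ell^*+\zeta$. It lies in the open set
$$O=\{\psi:G((1/4,3/4))>s/2\}.$$
The exponents $\lambda_k$ are bounded above and away from zero, uniformly over $\Psi$. So there is a constant $B_0$ with $-\log P_\psi(h)\le B_0(1+|h|)$ on $O$. By dominated convergence, $\ell(\cdot\,;m^\pi)$ is continuous on $O$. By (6), $\ell(\cdot\,;m_t)$ converges to it uniformly on $O$.

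There is thus a nonempty open set $O'$ on which $\ell(\cdot\,;m_t)\le\ell^*+2\zeta$ for all large $t$ in the subsequence. Full support gives $M_0(O')>0$. For large $t$ in the subsequence, Bayes' rule yields
$$M_t(C)=\frac{\int_Ce^{-t\ell(\psi;m_t)}\,dM_0}{\int_\Psi e^{-t\ell(\psi;m_t)}\,dM_0}\le\frac{e^{-\zeta t}}{M_0(O')}.\qquad∎$$

I now prove the theorem. Fix $\pi$ with $\pi(N=L)\ge\xi$. For $m=m^\pi$, we have $R_k>0$ and $m(W_k)=p_kR_k$ for all $k\le L$. So equality in Proposition 2 implies an exact fit.

*Part 1.* If no feasible theory fits exactly, then $V(\gamma_h,a;m^\pi)<V(\gamma,a;m^\pi)$ for every feasible $a$ and $\gamma<\gamma_h$. Every minimizer therefore has $\gamma=\gamma_h$. Apply Lemma A.1 with $C=\{\gamma\le\gamma_h-\eta\}$.

*Part 2.* Let $p_k=1-q$ for all $k$. Exact fits exist at $\gamma=0$ with $G=\mathbf 1_q$, and at every $\gamma>0$ by Proposition 1. By (3), every minimizer is then an exact fit. An exact fit has $\int y\,dG=q$. Since $2+\gamma a_1>1$, Jensen's inequality gives
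$$q^2=\int y^{2+\gamma a_1}\,dG\ge q^{2+\gamma a_1}.$$
Hence $\gamma\ge0$. Apply Lemma A.1 with $C=\{\gamma\le-\eta\}$. ∎

### A1.6 Proof of Proposition 5

By Proposition 1, it suffices to rule out exact fits of the form $\psi=(\gamma_h,a,G)$. Write $\Lambda=\Lambda_{\gamma_h}$.

*Case 1.* Let $\mathbb E_k$ be expectation under the distribution proportional to $y^{\Lambda(k-1)}G(dy)$. Then $1-p_k^\psi=\mathbb E_k[y^{\lambda_k}]$, and by Cauchy–Schwarz,
$$\mathbb E_{k+1}[y^{\lambda_k}]=\frac{\mathbb E_k[y^{2\lambda_k}]}{\mathbb E_k[y^{\lambda_k}]}\ge\mathbb E_k[y^{\lambda_k}].$$
Since $\lambda_k\ge1$ and $\lambda_{k+1}-\lambda_k=\gamma_ha_k$,
$$y^{\lambda_k}-y^{\lambda_{k+1}}\le\gamma_ha_k\,y\log(1/y)\le\gamma_ha_k.$$
Together these give $p^\psi_{k+1}-p^\psi_k\le\gamma_ha_k$, so $\psi$ does not fit exactly.

The condition in case 1 is clearly open. For density, note that $\max_{a\in\mathcal A}a_k\to0$, by compactness in $\ell^1$. A bounded sequence has $p_{k+1}-p_k>-\varepsilon/2$ for arbitrarily large $k$. Raising $p_{k+1}$ by $\varepsilon$ at a large such $k$ produces the condition.

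*Case 2.* First let $L=\infty$, and suppose $\psi$ fits exactly. By Proposition 1, the comparison theory with $\gamma=0$ has the same likelihoods as some $\tilde\psi=(\gamma_h,a,\tilde G)$. The two sequences of success rates eventually agree. So there is $c>0$ with $S_\psi(n)=cS_{\tilde\psi}(n)$ for all large $n$.

The function
$$H(z)=\int_{(0,1]}y^z\,(G-c\tilde G)(dy)$$
is bounded and analytic on $\operatorname{Re}z>0$, and it vanishes at $\Lambda(n)$ for all large $n$. By Blaschke's condition, the zeros $z_n$ of a nonzero bounded analytic function on this half-plane satisfy
$$\sum_n\frac{\operatorname{Re}z_n}{1+|z_n|^2}<\infty.$$
This fails here, because $n\le\Lambda(n)\le(1+\gamma_hA)n$. So $H\equiv0$, and $S_\psi(n)=cS_{\tilde\psi}(n)$ for every $n\ge1$. The success rates then agree in every period $k\ge2$, a contradiction.

For finite horizons, consider the sets $\{\psi\in\Psi:S_\psi(n)=S^\bullet(n)\text{ for all }n\le L\}$. They are compact and decreasing in $L$, and their intersection is empty. So they are empty for large $L$. ∎

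### A1.7 Proof of Proposition 6

Let $q=1-p$. I first show that a theory which generates the i.i.d. law with success probability $p$ on infinite sequences must have $\gamma=0$.

Under that law, almost surely, every finite word occurs with positive limiting frequency and is followed by a failure with limiting frequency $q$. The same must hold under the theory conditional on $y$, for $G$-almost every $y$. Fix such a $y$.

After $i$ consecutive failures, the exponent (1) is $1+\gamma A+o(1)$ as $i\to\infty$, uniformly over earlier draws. After $i$ consecutive successes it is $1-b\gamma A+o(1)$. Apply the strong law for bounded martingale differences to the draws that follow these two words, and let $i\to\infty$. This gives
$$y^{1+\gamma A}=q=y^{1-b\gamma A}.$$
So $0<y<1$ and $\gamma=0$.

Let $C=\{|\gamma|\ge\eta\}$, which we may assume is nonempty. The theories in $C$ that generate the i.i.d. law on the first $n$ draws form decreasing compact sets with empty intersection. So for some $n$ there are none. By compactness, the $n$-draw laws of theories in $C$ are at total variation distance at least some $\rho>0$ from the i.i.d. law.

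Choose $\bar\varepsilon$ so that the true $n$-draw law is at distance less than $\rho/2$ from the i.i.d. law, with divergence from it less than $\rho^2/4$. The empirical law of the $n$ draws converges almost surely to the true one. By Pinsker's inequality, its divergence from every theory in $C$ is eventually at least $\rho^2/2$. Its divergence from every theory in some fixed neighborhood $O$ of $(0,a,\mathbf 1_q)$ is eventually at most $\rho^2/4$. Hence, for large $t$,
$$M_t(C)\le e^{-t\rho^2/4}/M_0(O).\qquad∎$$

### A1.8 Proof of Corollary 2

Part 2 is Proposition 6.

For part 1, Proposition 5 and the proof of Theorem 1 show that every minimizer of $\ell(\cdot\,;m^\pi)$ has $\gamma=\gamma_h$, whenever $\varepsilon\ne0$ and $\pi(N=L)\ge\xi$. By Lemma A.1, it remains to bound $\operatorname{Var}_G(y)$ away from zero over these minimizers, for small $\varepsilon$.

Suppose instead that there are $\varepsilon_i\to0$, deadline distributions $\pi_i$ with $\pi_i(N=L)\ge\xi$, and minimizers $\psi_i$ whose variances tend to zero. The i.i.d. theory is feasible, so the divergence (3) at $\psi_i$ is at most $d(p+\varepsilon_i\,\|\,p)$, which tends to zero. The first two weights in (3) are at least $\xi$ and $\xi(1-p)$. So $p_1^{\psi_i}$ and $p_2^{\psi_i}$ both tend to $p$.

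A limit point of $\psi_i$ has the form $(\gamma_h,a,\mathbf 1_y)$, and it must satisfy $y=1-p$ and $y^{1+\gamma_ha_1}=1-p$. This is impossible because $\gamma_ha_1>0$. ∎
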